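# Online Dual Linear Programming for Large Markov Decision Problems without Uniform Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average cost control of a finite Markov decision process whose states are too numerous to list. The dual approximate linear program of Abbasi-Yadkori, Bartlett and Malek competes with policies whose stationary distributions lie in the span of $d$ features. Its published average cost guarantees assume that every policy mixes quickly. We give an efficient online controller that needs no such assumption. It follows one trajectory from an arbitrary state, approximates no value function, and consults the model only for the features and predecessors of the current state.

Consider any policy that has a stationary distribution in the span, positive on every state, and whose bias span is at most a known bound $H\ge1$. Against this policy the regret after $T$ steps is $\widetilde O(d^{3/2}H\sqrt T)$ with high probability. The hidden logarithms include those of the parameter norm and of the smallest stationary probability. For nonnegative vectors that are only approximately stationary, we prove an oracle inequality in terms of their largest relative violation of flow balance. The main tool is a deviation inequality for stationary importance weights that requires no mixing of the policy being run. We also show that an offline planner that commits to a stationary policy can need almost as many queries as there are states, even with two features.

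## 1 Introduction

A Markov decision process (MDP) with few states can be solved by linear programming (Manne, 1960). When the states are too many, one restricts the variables to a low-dimensional subspace and obtains an approximate linear program (ALP). Abbasi-Yadkori, Bartlett and Malek (2014), cited below as ABM, analyzed this restriction for the dual program, whose variable is a stationary distribution. They showed how to compete with the policies that the features represent, whether or not an optimal policy is among them.

Their guarantee depends on the mixing time of the policy that the algorithm returns. The algorithm does not control this quantity, so they assume that all policies mix quickly. Large systems often violate this assumption. In a queueing network, a good policy may recover quickly from congestion while a poor one stays congested for a time exponential in the buffer size. One would like to pay only for the behavior of the policy one competes with.

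We show that this is possible for policies that give every state positive mass, provided the program is solved while the system runs. We also show that it cannot be achieved efficiently by solving the program in advance.

### 1.1 Notation

The state space $\mathcal X$ has $X$ elements, and there are $A$ actions. We write $z=(x,a)$ for a state-action pair. The matrix $P\in\mathbb R^{XA\times X}$ has entries $P(x'|z)$, and $\ell(z)\in[0,1]$ is the mean loss. A pair $z$ is a *predecessor* of $x$ if $P(x|z)>0$. Every state has at most $N$ predecessors. The set $\mathcal N(x)$ consists of the predecessors of $x$ and the pairs $(x,a)$.

For $v\in\mathbb R^{XA}$, the *outflow* at $x$ is $v(x)=\sum_a v(x,a)$ and the *inflow* is $(P^\top v)(x)=\sum_z v(z)P(x|z)$. The Euclidean norm is $\|\cdot\|$, and $\|g\|_Q=\sqrt{g^\top Qg}$. The span of a function is its maximum minus its minimum.

### 1.2 The Dual Linear Program

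Let $B$ be the matrix with $(B^\top v)(x)=v(x)$. The dual program for average loss is
$$
\min_\mu\ \ell^\top\mu\qquad\text{s.t.}\qquad \mu\ge0,\quad \mathbf 1^\top\mu=1,\quad (P-B)^\top\mu=0 .
$$
A feasible $\mu$ is stationary for the policy $\pi(a|x)=\mu(x,a)/\mu(x)$. Without mixing, $\ell^\top\mu$ may say little about the loss of this policy from a given state, because the chain may never reach the states that carry most of $\mu$.

### 1.3 Approximation with Features

Let $\Phi\in\mathbb R^{XA\times d}$ have columns of $\ell_1$ norm at most one. Entries may be negative. The dual ALP adds the constraint $\mu=\Phi\theta$. A known stationary distribution, which ABM use as an offset, can be included as a column.

For given $S\ge1$ and $\mu_{\min}\in(0,1]$, our comparison class is
$$
\Theta=\{\theta:\ \|\theta\|\le S,\quad \Phi\theta\ge0,\quad (\Phi\theta)(x)\ge\mu_{\min}\text{ for all }x\}.
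$$
Each $\theta\in\Theta$ defines the policy $\pi_\theta(a|x)=(\Phi\theta)(x,a)/(\Phi\theta)(x)$. Positive outflows are needed for this formula to specify an action at every state. Our bounds depend on $S$ and $1/\mu_{\min}$ only through their logarithms.

We attach two quantities to $\theta\in\Theta$. The first is the *relative violation*
$$
V(\theta)=\max_x\frac{(P^\top\Phi\theta)(x)}{(\Phi\theta)(x)}-1 .
$$
Total inflow equals total outflow, so $V(\theta)\ge0$, with equality exactly when $\Phi\theta$ is stationary. If $\Phi\theta$ is entrywise within a factor $1\pm\zeta$ of a stationary distribution, then $V(\theta)\le2\zeta/(1-\zeta)$. If it is a $\gamma$-discounted occupancy measure, from any initial distribution, then $V(\theta)\le(1-\gamma)/\gamma$.

The second quantity measures the cost of a bad initial state. Suppose $\pi_\theta$ has the same average loss $\lambda_\theta$ from every state. Then the Poisson equation
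$$
\lambda_\theta+h(x)=\sum_a\pi_\theta(a|x)\big(\ell(x,a)+(Ph)(x,a)\big),\qquad x\in\mathcal X, \tag{1}
$$
has a solution (Puterman, 1994, Chapter 8). Let $H_\theta$ be one plus the least span of a solution. If the average loss depends on the initial state, set $H_\theta=\infty$.

If $\pi_\theta$ contracts $\ell_1$ distances between distributions by $e^{-1/\tau}$ per step, then $H_\theta\le\tau+2$. If it reaches some fixed state from everywhere in expected time at most $\tau$, then $H_\theta\le\tau+1$.

### 1.4 Problem Definition

**Definition 1 (Online Large-Scale Dual ALP).** The process starts in an arbitrary state $x_1$ and is never reset. At time $t$, the controller sees $x_t$, the rows $\Phi_{z,:}$ for $z\in\mathcal N(x_t)$, and the probabilities $P(x_t|z)$ of the predecessors. It chooses $a_t$ and observes a loss $\ell_t\in[0,1]$ whose conditional mean is $\ell(x_t,a_t)$. Its goal is to keep the regret $\sum_{t\le T}(\ell_t-\lambda_\theta)$ small for every $\theta\in\Theta$ with small $V(\theta)$ and $H_\theta$.

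We count real arithmetic operations, including square roots. Sparse predecessor sets are the setting that ABM use to motivate their oracle for $P^\top\Phi$. For nonnegative features and parameters, that oracle suffices in place of the predecessor lists (Remark 5).

As an example, consider admission control for a Jackson network with $n$ stations and at most $b$ jobs, under any loss. Suppose arrivals are admitted with a positive probability that depends on the total population $|x|$. Every such policy has a product-form stationary distribution (Jackson, 1963). All of these distributions lie in the span of the $2(b+1)$ features proportional to $\mathbb I\{|x|=k,\,a=a'\}\prod_i\rho_i^{x_i}$, where the $\rho_i$ are the station loads. There are $\binom{n+b}{n}$ states, each with $O(n^2)$ predecessors. Even with one station, an admission rule that makes the population bimodal can mix exponentially slowly in $b$.

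### 1.5 Contributions

Our main result is a controller with an accuracy parameter $\epsilon$. In every finite MDP and for every $\theta\in\Theta$ with $H_\theta<\infty$, it achieves with high probability
$$
\frac1T\sum_{t=1}^T\ell_t\ \le\ \lambda_\theta+72\,dH_\theta^2\Big(\frac{V(\theta)}\epsilon+\epsilon\Big)+\widetilde O\Big(\frac{d^2}{\epsilon T}\Big)\qquad\text{for all }T .
$$
Here $\widetilde O$ hides powers of logarithms, including $\ln(S/\mu_{\min})$. The controller knows $S$ and $\mu_{\min}$, but not $H_\theta$ or $V(\theta)$. No property of any policy other than $\pi_\theta$ appears in the bound. When $V(\theta)=0$ and a bound $H\ge H_\theta$ is known, tuning $\epsilon$ gives regret $\widetilde O(d^{3/2}H\sqrt T)$.

Section 4 gives lower bounds that explain the form of this result.

- A planner that must commit to a stationary policy can need $\Omega(X/\log X)$ queries, even when $d=2$, $V(\theta)=0$, and $H_\theta$ and $\ln(1/\mu_{\min})$ are $O(\log X)$.
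- A controller with no information about inflows can suffer linear regret for exponentially many steps.
- From an arbitrary initial state, the dependence on $\ln(1/\mu_{\min})$ cannot be dropped, and $V$ cannot be replaced by the $\ell_1$ violation of ABM.

## 2 Related Work

Schweitzer and Seidmann (1985) introduced the primal ALP, and de Farias and Van Roy (2003) gave error bounds for it. The average cost bound of de Farias and Van Roy (2006) requires features that approximate a value function. It also contains the mixing time of the computed policy.

Wang et al. (2008) studied linear representations of the dual variable. ABM gave performance bounds for them, and their paper is the closest to this one. After $O(\epsilon^{-4})$ stochastic subgradient steps, their algorithm returns $\widehat\theta$ with
$$
\lambda_{\widehat\theta}\le\lambda_\theta+\frac1\epsilon\Big(\|[\Phi\theta]_-\|_1+\|(P-B)^\top\Phi\theta\|_1\Big)+O(\epsilon).
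$$
The hidden constants depend on the mixing times of both $\pi_\theta$ and $\pi_{\widehat\theta}$, and on how well two given sampling distributions cover the constraints. Abbasi-Yadkori et al. (2019) tune the penalty automatically and also treat discounted losses. For average loss they keep the assumption that all policies mix.

Cardoso, Wang and Xu (2019) obtain $\widetilde O(\sqrt T)$ regret for the dual ALP with fully observed adversarial rewards, a setting we do not treat. They assume a common mixing time for all policies, and their bound contains a constant that can grow with $X$. Chen, Li and Wang (2018) and Bas-Serrano and Neu (2020) use features for both values and distributions, also under ergodicity assumptions on all policies.

Regret bounds in terms of a bias span go back to Bartlett and Tewari (2009) for small MDPs. For linear MDPs, Wei et al. (2021) and Hong et al. (2024) obtain regret $\widetilde O(d^{3/2}H\sqrt T)$. These results are incomparable with ours. They need no model access, but they assume a transition kernel of rank at most $d$. Here the kernel and the value functions have no low-dimensional structure.

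Our proofs use several known ideas.

- Weighting by ratios of stationary distributions is familiar from off-policy evaluation (Liu et al., 2018). The single-trajectory analysis of Kallus and Uehara (2022) assumes that the observed chain mixes.
- Splitting a sum into a forward and a backward martingale is due to Lyons and Zheng (1988). Wu (1999) treats nonreversible processes.
- Transferring information between two chains when one flow dominates the other is in the spirit of Diaconis and Saloff-Coste (1993).
- One-sided flow inequalities appear as stability certificates in Rantzer (2001).
- Our updates are shallow ellipsoid cuts (Grötschel, Lovász and Schrijver, 1988).
- Our lower bounds are combination locks. The one with random state labels adapts a standard construction (see Krishnamurthy, Agarwal and Langford, 2016; Krishnamurthy, Li and Sekhari, 2025).

## 3 A Reduction to Cutting Planes

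The controller guesses a loss level $\lambda$ and keeps an ellipsoid of parameters that might achieve it. It runs the policy of the center $c$ and shrinks the ellipsoid in two situations.

1. If $c$ does not satisfy the constraints at the current state with a margin, it cuts with the offending constraint. As a result, whenever it acts, its flow locally dominates the flow of every parameter in the ellipsoid, up to a factor $2d+1$.
2. If its losses exceed $\lambda$ by too much, it cuts with an importance-weighted sum of those losses. The weights are linear in the parameter and equal one at $c$.

The difficulty is to show that the second kind of cut keeps a good comparator even when the policy of $c$ does not mix. We will see that local domination is enough.

**Constants.** Fix $\delta\in(0,1)$ and $\epsilon=2^{-J}$ for an integer $J\ge1$. Set
$$
C=2d+1,\qquad \xi=\frac{\epsilon^2\mu_{\min}}{4d},\qquad r=\frac{\epsilon\xi}{C},\qquad K=\Big\lfloor32d^2\ln\frac{S+1}{r}\Big\rfloor+1,
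$$
$$
\Lambda=1+\ln\frac{d(S+2)}{\mu_{\min}}+2\ln\frac{2K}{\delta\epsilon^5},\qquad D=\Big\lceil\frac{4K\Lambda}{\epsilon}\Big\rceil .
$$
With $L=\ln\big(2Sd/(\mu_{\min}\epsilon\delta)\big)$, we have $K=O(d^2L)$, $\Lambda=O(L)$ and $D=O(d^2L^2/\epsilon)$.

**Local constraints.** The feasible set may have empty interior, so we perturb the flows. Let $u(z)=\|\Phi_{z,:}\|_1$, so that $\sum_z u(z)\le d$, and put
$$
m_\theta=\Phi\theta+\xi u .
$$
For a tolerance $\eta\ge0$, the *slack* of a vector $v$ at $x$ is
$$
s_v(x)=(1+\eta)v(x)-(P^\top v)(x).
$$
Let $\mathcal L_\eta(x)$ be the following list of affine functions of $\theta$, each of which should be nonnegative:
$$
m_\theta(z)\ \ (z\in\mathcal N(x)),\qquad s_{m_\theta}(x),\qquad m_\theta(x)-\mu_{\min},\qquad S+1\pm\theta_i\ \ (1\le i\le d).
$$

**Cuts.** Let $E=\{\theta:(\theta-c)^\top Q^{-1}(\theta-c)\le1\}$. An affine function $f$ with gradient $g$ is *safe* for $E$ if $\|g\|_Q\le2d\,f(c)$. The maximum of $f$ on $E$ is $f(c)+\|g\|_Q$, so
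$$
f\text{ safe}\quad\Longrightarrow\quad f(c)\ge0\ \text{ and }\ f(\theta)\le Cf(c)\text{ for all }\theta\in E. \tag{2}
$$
To *cut* with an unsafe, nonconstant $f$, put $\beta=1/(2d)$ and $q=Qg/\|g\|_Q$, and update
$$
c\leftarrow c+\frac{\beta(1-\beta)}{2(1+\beta)}\,q,\qquad Q\leftarrow\Big(1+\frac{5\beta^2}4\Big)\Big(Q-\frac{\beta}{1+\beta}\,qq^\top\Big). \tag{3}
$$

Figure 1 gives the controller. A *trial* tests one level with one tolerance. A *probe* tests one level with all tolerances. The main loop searches over levels. Each trial starts from whatever state the system is in.

---

**Trial$(\lambda,\eta)$.** Let $E$ be the ball of radius $S+1$ about the origin. Repeat the following, where $x$ is the current state and $c$ is the center of $E$.

1. If some $f\in\mathcal L_\eta(x)$ is unsafe for $E$, cut with $f$.
2. Otherwise, play action $a$ with probability $m_c(x,a)/m_c(x)$. Let $z_1,\dots,z_n$ and $\ell_1,\dots,\ell_n$ be the pairs and losses observed since $E$ was last set or changed, and define
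$$
F(\theta)=\epsilon\Big(\frac\Lambda\eta+2n\Big)-\sum_{t=1}^n\frac{m_\theta(z_t)}{m_c(z_t)}(\ell_t-\lambda).
$$
If $F(c)<0$, cut with $F$.

The trial *fails* after its $K$th cut, or if it is asked to cut with a constant function.

**Probe$(\lambda)$.** For $\eta=\epsilon^2,2\epsilon^2,4\epsilon^2,\dots,\epsilon$, run Trial$(\lambda,\eta)$ until it fails. The probe fails when its last trial fails.

**Main loop.** Set $\underline\lambda=0$. While $\underline\lambda<1$, perform the following *sweep*. For $j=1,\dots,J$:

- Run Probe$(\underline\lambda+2^{-j})$. If $j<J$, interrupt it after $2^jD$ time steps.
- If the probe fails, add $2^{-j}$ to $\underline\lambda$ and end the sweep.

If $\underline\lambda\ge1$, play a fixed action forever.

*Figure 1: The online cutting plane controller.*

---

By (2), the probabilities in step 2 are well defined. An *epoch* is a part of a trial during which $E$ does not change. A trial has at most $K$ epochs.

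### 3.1 Analysis

We first state the theorem. Its proof has two ingredients: a deviation inequality for importance-weighted losses (Lemma 3) and a volume estimate (Lemma 4).

**Theorem 1.** *Consider any finite MDP, any initial state, and any $\theta\in\Theta$ with $H_\theta<\infty$. With probability at least $1-\delta$, the controller of Figure 1 satisfies, for all $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\ell_t\le\lambda_\theta+72\,dH_\theta^2\Big(\frac{V(\theta)}\epsilon+\epsilon\Big)+\frac{10J^3D}{T}. \tag{4}
$$
*The controller stores $O(d^2)$ numbers and changes its policy $O(d^2LJ^2/\epsilon)$ times in total. Its first $T$ steps take $O\big((A+N)d^2(T+d^2LJ^2/\epsilon)\big)$ operations.*

**Corollary 2.** *Given $T$ and $H\ge1$, let $L_T=\ln\big(4SdHT/(\mu_{\min}\delta)\big)$. There is a choice of $\epsilon$ such that, for every $\theta\in\Theta$ with $V(\theta)=0$ and $H_\theta\le H$, with probability at least $1-\delta$,*
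$$
\sum_{t=1}^T(\ell_t-\lambda_\theta)=O\big(d^{3/2}H\sqrt T\,L_T\ln^3(2HT)\big).
$$

*Proof.* Let $\epsilon_0=L_T\sqrt{d/T}/H$. If $\epsilon_0>1/2$, the regret is at most $T\le2L_T\sqrt{dT}$. Otherwise take a power of two $\epsilon\in(\epsilon_0/2,\epsilon_0]$ in (4). Then $L=O(L_T)$ and $J=O(\ln(2HT))$, which gives the bound. ∎

The exponent of $T$ is optimal. An MDP with one state and $d\ge2$ actions is a multi-armed bandit, for which regret $\Omega(\sqrt{dT})$ is unavoidable when $T\ge d$ (Auer et al., 2002).

In the next lemma, $m$ is the flow being run and $\mu$ is the comparator. Only the comparator is required to satisfy a Poisson inequality.

**Lemma 3.** *Let $m,\mu\in\mathbb R^{XA}$, $\eta\ge0$, $C,H\ge1$, $\bar\lambda\in[0,1]$ and $h:\mathcal X\to[0,H-1]$. Let $\mathcal G$ be a set of states such that every $x\in\mathcal G$ satisfies*

*(a) $m(x)>0$, and $0\le\mu(z)\le Cm(z)$ for all $z\in\mathcal N(x)$;*

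*(b) $0\le s_\mu(x)\le Cs_m(x)$;*

*(c) $\sum_a\mu(x,a)\big(\ell(x,a)-\bar\lambda+(Ph)(x,a)\big)\le\mu(x)h(x)$.*

*Start at $x_1\in\mathcal G$, and at each $x\in\mathcal G$ play $a$ with probability $m(x,a)/m(x)$. Write $w(z)=\mu(z)/m(z)$, with $0/0=0$, and $M=\sum_{x\in\mathcal G}m(x)$. Fix $n\ge1$, $\kappa\in(0,1]$ and $\delta'\in(0,1)$. With probability at least $1-2\delta'$, either one of $x_1,\dots,x_n$ lies outside $\mathcal G$, or*
$$
\sum_{t=1}^n w(z_t)(\ell_t-\bar\lambda-\kappa)\le\frac{2CH^2}{\kappa}\Big(1+\ln\frac{M}{m(x_1)}+\eta n+2\ln\frac1{\delta'}\Big).
$$

*Proof.* Let $\alpha=\kappa/(2CH^2)$, so that $\alpha CH\le1/2$. We use the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$. If $0\le w\le C$ and $|b|\le H$, then $y=\alpha wb$ satisfies $|y|\le1/2$ and $y^2\le\alpha w\kappa/2$. Hence
$$
e^{\alpha w(b-\kappa/2)}\le1+\alpha wb. \tag{5}
$$

For $x\in\mathcal G$, let $\psi(x)=h(x)\mu(x)/m(x)$, which lies in $[0,CH]$. Let $G_t$ be the event that $x_1,\dots,x_t\in\mathcal G$. Define
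$$
Y_t=w(z_t)\Big(\ell_t-\bar\lambda+h(x_{t+1})-\frac\kappa2\Big)-\psi(x_t),\qquad
Z(z,x)=\psi(x)-w(z)\Big(h(x)+\frac\kappa2\Big).
$$
On $G_n$, the terms involving $h$ and $\psi$ telescope:
$$
\sum_{t=1}^nY_t+\sum_{t=1}^{n-1}Z(z_t,x_{t+1})=\sum_{t=1}^nw(z_t)(\ell_t-\bar\lambda-\kappa)+w(z_n)\Big(h(x_{n+1})+\frac\kappa2\Big)-\psi(x_1). \tag{6}
$$
We bound the first sum on the left by conditioning on the past. We bound the second by summing over predecessors.

*The forward sum.* Condition on the history up to $x_t=x\in\mathcal G$. By (5) and (c),
$$
\mathbb E\big[e^{\alpha Y_t}\mid\text{history}\big]
\le e^{-\alpha\psi(x)}\Big(1+\alpha\sum_a\frac{\mu(x,a)}{m(x)}\big(\ell(x,a)-\bar\lambda+(Ph)(x,a)\big)\Big)
\le e^{-\alpha\psi(x)}\big(1+\alpha\psi(x)\big)\le1 .
$$
Iterating gives
$$
\mathbb E\Big[\mathbb I_{G_n}\,e^{\alpha\sum_{t\le n}Y_t}\Big]\le1. \tag{7}
$$

*The backward sum.* Fix $x\in\mathcal G$. By (a), $m$ is nonnegative on the predecessors of $x$. Applying (5) with $b=-h(x)$ gives
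$$
\begin{aligned}
\sum_z m(z)P(x|z)e^{\alpha Z(z,x)}
&\le e^{\alpha\psi(x)}\sum_zP(x|z)\big(m(z)-\alpha h(x)\mu(z)\big)\\
&=e^{\alpha\psi(x)}\Big[(1+\eta)m(x)\big(1-\alpha\psi(x)\big)-\big(s_m(x)-\alpha h(x)s_\mu(x)\big)\Big]\\
&\le(1+\eta)m(x).
\end{aligned} \tag{8}
$$
The sums run over the predecessors of $x$. The last step uses $e^y(1-y)\le1$, together with $\alpha h(x)s_\mu(x)\le\alpha HCs_m(x)\le s_m(x)$, which follows from (b).

For $x\in\mathcal G$, set
$$
p_t(x)=\mathbb E\Big[\mathbb I_{G_t}\,\mathbb I\{x_t=x\}\,e^{\alpha\sum_{i<t}Z(z_i,x_{i+1})}\Big].
$$
We claim that $p_t(x)\le(1+\eta)^{t-1}m(x)/m(x_1)$. This is clear for $t=1$. If it holds for $t$, then
$$
p_{t+1}(x)=\sum_{y\in\mathcal G}\sum_a p_t(y)\frac{m(y,a)}{m(y)}P(x|y,a)\,e^{\alpha Z((y,a),x)}
\le\frac{(1+\eta)^{t-1}}{m(x_1)}\sum_z m(z)P(x|z)e^{\alpha Z(z,x)} .
$$
Here we added the terms with $y\notin\mathcal G$, which are nonnegative by (a). Now (8) proves the claim for $t+1$. Summing the claim over $\mathcal G$ yields
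$$
\mathbb E\Big[\mathbb I_{G_n}\,e^{\alpha\sum_{t<n}Z(z_t,x_{t+1})}\Big]\le e^{\eta n}\frac{M}{m(x_1)}. \tag{9}
$$

Apply Markov's inequality to (7) and (9), each with failure probability $\delta'$, and substitute in (6). The term containing $h(x_{n+1})$ is nonnegative, and $\psi(x_1)\le CH\le1/\alpha$. The lemma follows. ∎

The lemma does not say that the trajectory explores $\mu$. If the controller is trapped where $\mu/m$ is small, the inequality holds because the weights are small. In either case it separates a good comparator from a center whose losses are high.

The second ingredient is standard. We include the proof to fix the constants.

**Lemma 4.** *If $f$ is unsafe for $E$ and nonconstant, the ellipsoid $E'$ given by (3) contains $E\cap\{f\ge0\}$, and $\operatorname{vol}(E')\le e^{-1/(32d)}\operatorname{vol}(E)$.*

*Proof.* Choose affine coordinates $v$ in which $E$ is the unit ball and the gradient of $f$ points along the first axis. Since $f$ is unsafe, every point of $E\cap\{f\ge0\}$ has $-\beta\le v_1\le1$. Such a point satisfies $\|v\|^2+\beta(v_1+\beta)(v_1-1)\le1$. With $b=\beta(1-\beta)/(2(1+\beta))$, completing the square gives
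$$
(1+\beta)(v_1-b)^2+\sum_{i>1}v_i^2\le1+\beta^2+(1+\beta)b^2\le1+\tfrac54\beta^2 ,
$$
so the point lies in $E'$. The squared ratio of volumes is
$$
\frac{(1+5\beta^2/4)^d}{1+\beta}\le e^{5\beta/8-3\beta/4}=e^{-1/(16d)},
$$
where we used $d\beta=1/2$ and $\ln(1+\beta)\ge3\beta/4$. ∎

*Proof of Theorem 1.* Each completed sweep raises $\underline\lambda$ by at least $\epsilon$. There are therefore at most $1/\epsilon$ sweeps, at most $J(J+1)/\epsilon\le\epsilon^{-3}$ trials, and at most $KJ(J+1)/\epsilon$ epochs. Each pass through the loop of a trial takes a time step or ends an epoch, and costs $O((A+N)d^2)$ operations. The affine function $F$ is maintained by running sums. This proves the computational claims.

Call the comparator $\theta_*$. Write $\mu_*=\Phi\theta_*$, $\lambda_*=\lambda_{\theta_*}$, $H=H_{\theta_*}$ and $V=V(\theta_*)$. We may assume that $\lambda_*+72dH^2(V/\epsilon+\epsilon)<1$, since otherwise (4) is trivial. Then $2V\le\epsilon$. Let $\eta$ be the smallest tolerance in Figure 1 with $\eta\ge2V$, so that $\eta\le4V+\epsilon^2$. Put
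$$
\bar\lambda=\lambda_*+\epsilon^2H,\qquad\kappa=\frac{6CH^2\eta}{\epsilon},\qquad\lambda^\circ=\bar\lambda+\kappa .
$$
Since $C\le3d$,
$$
\lambda^\circ+3\epsilon\le\lambda_*+72dH^2(V/\epsilon+\epsilon)<1. \tag{10}
$$
In particular $\bar\lambda\le1$ and $\kappa\le1$. Let $\mathcal B$ be the ball of radius $r$ about $\theta_*$. It lies in the initial ellipsoid of every trial.

*Step 1: local constraints hold on $\mathcal B$.* For $\theta\in\mathcal B$ we have $|m_\theta-m_{\theta_*}|\le ru\le\xi u$ entrywise, so
$$
\mu_*\le m_\theta\le\mu_*+2\xi u .
$$
Thus $m_\theta\ge0$ and $m_\theta(x)\ge\mu_{\min}$. Using $V\le\eta/2$ and $2\xi d\le\eta\mu_{\min}/2$, we also get
$$
(P^\top m_\theta)(x)\le(1+V)\mu_*(x)+2\xi d\le(1+\eta)\mu_*(x)\le(1+\eta)m_\theta(x).
$$
Finally, $|\theta_i|\le S+1$. Hence, for every $x$, every function in $\mathcal L_\eta(x)$ is nonnegative on $\mathcal B$.

*Step 2: loss constraints hold at $\theta_*$.* Consider an epoch that has tolerance $\eta$ and whose ellipsoid $E$ contains $\theta_*$. Condition on the history at its start, and number time from there. Let $m=m_c$ and $\mu=m_{\theta_*}$. Let $\mathcal G$ be the set of states $x$ for which all functions in $\mathcal L_\eta(x)$ are safe for $E$. During the epoch the controller acts only at states of $\mathcal G$, and it acts as in Lemma 3.

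Conditions (a) and (b) of the lemma follow from Step 1 and (2). For (c), let $h$ be a solution of (1) with values in $[0,H-1]$. The contribution of $\mu_*$ to the following sum vanishes by (1), so
$$
\sum_a\mu(x,a)\big(\ell(x,a)-\lambda_*+(Ph)(x,a)-h(x)\big)\le\xi u(x)H\le\xi dH\le\epsilon^2H\mu(x).
$$
This is (c).

If the epoch contains a time step, then $x_1\in\mathcal G$. By (2), this gives $m(x_1)\ge\mu_{\min}$ and $\|c\|_\infty\le S+1$, and hence $M\le d(S+2)$. Apply Lemma 3 for each $n$ with $\delta'=\delta\epsilon^5e^{-\eta n}/(2K)$. Since $\sum_{n\ge1}e^{-\eta n}\le1/\eta\le\epsilon^{-2}$, the failure probabilities sum to at most $\delta\epsilon^3/K$. Outside these failures, every $n$ reached in the epoch satisfies
$$
\sum_{t=1}^n\frac{m_{\theta_*}(z_t)}{m_c(z_t)}(\ell_t-\lambda^\circ)\le\frac{2CH^2}{\kappa}(\Lambda+3\eta n)\le\epsilon\Big(\frac\Lambda\eta+n\Big). \tag{11}
$$
There are at most $K\epsilon^{-3}$ epochs. So, with probability at least $1-\delta$, inequality (11) holds in all epochs of the kind considered. We work on this event from now on.

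*Step 3: no probe at a level $\lambda\ge\lambda^\circ$ fails.* It suffices to show that its trial with tolerance $\eta$ cannot fail. We show by induction over the cuts that $\mathcal B\subseteq E$, and that every function used for a cut is nonnegative on $\mathcal B$.

For functions in $\mathcal L_\eta(x)$, nonnegativity is Step 1. Suppose the trial cuts with $F$. Then $F(c)<0$, which forces $\lambda<1$, so $|\ell_t-\lambda|\le1$. For $\theta\in\mathcal B$,
$$
|m_\theta(z_t)-m_{\theta_*}(z_t)|\le\frac\epsilon C\,\xi u(z_t)\le\frac\epsilon C\,m_{\theta_*}(z_t)\le\epsilon\,m_c(z_t).
$$
Hence $F(\theta)\ge F(\theta_*)-\epsilon n$. The weights in (11) are nonnegative and $\lambda\ge\lambda^\circ$, so $F(\theta_*)\ge\epsilon n$. Thus $F\ge0$ on $\mathcal B$.

A function used for a cut is unsafe, and an unsafe constant function is negative. So the function is nonconstant, and Lemma 4 keeps $\mathcal B$ inside the new ellipsoid. A $K$th cut would give $r^d\le(S+1)^de^{-K/(32d)}$, contrary to the definition of $K$.

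*Step 4: the loss of a probe.* Consider any epoch, with level $\lambda$ and tolerance $\eta'$. We have $F(c)\ge0$ before each of its time steps. So at every point of the epoch,
$$
\sum_t(\ell_t-\lambda-2\epsilon)\le\frac{\epsilon\Lambda}{\eta'}+1\le\frac{2\epsilon\Lambda}{\eta'} .
$$
Sum this over at most $K$ epochs for each tolerance, and use $\sum_{\eta'}1/\eta'\le2/\epsilon^2$. At every point of every probe,
$$
\sum_t(\ell_t-\lambda-2\epsilon)\le D. \tag{12}
$$

*Step 5: the search over levels.* By Step 3, the gap $\Delta=\lambda^\circ-\underline\lambda$ always lies in $(0,1)$. Define the *excess* of a set of time steps as the sum of $\ell_t-\lambda^\circ-3\epsilon$ over it. By (12), the first $n$ steps of the $j$th probe of a sweep have excess at most
$$
D+n(2^{-j}-\epsilon-\Delta)\le2D-n\Delta .
$$
Here we used $n\le2^jD$ when $j<J$, and $2^{-J}=\epsilon$. So every sweep, complete or not, has excess at most $2DJ$.

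Consider a sweep that starts with gap $\Delta$ and ends with the failure of probe $j$. By Step 3, $\Delta>2^{-j}\ge\epsilon$. There are two cases.

- If $2^{-j}\le\Delta/(4J)$, then $j\ge2$, and probe $j-1$ ran for its full $2^{j-1}D$ steps. The excess of the sweep is at most $2DJ-2^{j-1}D\Delta\le0$.
- Otherwise the sweep multiplies the gap by at most $1-1/(4J)$. Since every completed sweep starts with $\Delta>2^{-J}$, this happens at most $1+4J^2\ln2$ times.

Including the sweep in progress, the excess up to any time $T$ is at most
$$
2DJ\,(2+4J^2\ln2)\le10J^3D .
$$
Together with (10), this proves (4). ∎

**Remark 5.** Suppose $\Phi\ge0$, and restrict $\Theta$ to $\theta\ge0$. Then $m_\theta=\Phi(\theta+\xi\mathbf 1)$. In $\mathcal L_\eta(x)$, replace the functions $m_\theta(z)$ by the $d$ functions $\theta_i+\xi$. These are nonnegative on $\mathcal B$. When they are safe, (2) gives $m_c\ge0$, and $m_\theta\le Cm_c$ at all pairs for every $\theta\in E$. The rest of the proof is unchanged. The controller then reads only the rows of $\Phi$ and $P^\top\Phi$ at the current state.

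Bound (4) has the same shape, $V/\epsilon+\epsilon$, as the bound of ABM. It involves no mixing time of the controller's policies and no sampling distributions. The controller also needs neither $\mathbf 1^\top\Phi$ nor $\ell^\top\Phi$, which are sums over all states.

The two results differ in other ways too. Our controller is adaptive, our comparators are nonnegative, and our violation is measured state by state. Our bound also contains $L$, which is at least $\ln X$. So Theorem 1 does not contain the result of ABM when all policies mix.

## 4 Lower Bounds

In this section we show that several features of Theorem 1 are forced once uniform mixing is dropped.

To *inspect* a state $x$ is to read the rows of $\Phi$, $\ell$ and $P$ at $x$, the column of $P$ at $x$, and the features of the predecessors of $x$. One inspection answers any query for an entry of $\Phi$, $\ell$, $P$ or $P^\top\Phi$.

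Throughout, $n\ge5$, $A=2$ and $S=1$. The features and the comparator $\theta\in\Theta$ are nonnegative, and $\Phi\theta$ is a probability distribution. Within each family of MDPs, $\Phi$ and $\ell^\top\Phi$ are the same for all members, so the algorithm may be given them for free.

### 4.1 Offline Planning

ABM define the efficient dual ALP problem as that of returning a good parameter in time polynomial in $d$ and $1/\epsilon$. The next theorem shows that a bound on $H_\theta$ does not make this possible. The guarantee of Corollary 2 is polynomial in $n$ on the same instances.

**Theorem 6.** *There is a family of MDPs with $X=\Theta(n2^n)$, $d=2$, $N\le2n+2$ and $\ln(1/\mu_{\min})=O(n)$, each of which has a comparator with*
$$
V(\theta)=0,\qquad H_\theta\le3n+1,\qquad\lambda_\theta\le2^{-n}.
$$
*Suppose a randomized algorithm inspects at most $2^{n-3}$ states and then commits to a stationary policy. On some member of the family, with probability at least $3/8$, that policy has average loss at least $1-3n2^{-n}$ from every state.*

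*Proof.* We first describe a reference MDP in which actions have no effect and all losses are zero. For each $y\in\{0,1\}^n$ there is a corridor $(y,1)\to\dots\to(y,2n)$. The other states are the binary strings of length less than $n$. From $(y,2n)$, the process moves to $y$ with its last bit deleted. It then deletes one bit per step. From the empty string, it enters a uniformly random corridor. A cycle takes $3n$ steps, and the stationary distribution $\nu$ satisfies $\nu(x)\ge2^{-n}/(3n)$. The two features are $\phi_b(x,a)=\nu(x)\mathbb I\{a=b\}$.

A member of the family is specified by a corridor $y^*$ and an action $a^*$. In corridor $y^*$ the loss is one, action $a^*$ moves forward, and the other action returns to $(y^*,1)$. The feature $\phi_{a^*}$ is stationary. Its policy has average loss at most $2^{-n}$ and reaches the empty string within $3n$ steps.

Draw $(y^*,a^*)$ uniformly and fix the random bits of the algorithm. Run it with inspections answered by the reference MDP. A true answer can differ only at a state of corridor $y^*$ or at the state that follows that corridor. So each inspection is affected by at most two values of $y^*$. For at least three quarters of the values of $y^*$, and for both values of $a^*$, the algorithm therefore returns the policy $\pi$ of this reference run.

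For each $y$ we have $\prod_{i=1}^{2n}\pi(0|y,i)\pi(1|y,i)\le4^{-2n}$. Hence, for at least one value of $a^*$, an attempt to cross corridor $y^*$ succeeds with probability $p\le4^{-n}$. If $p=0$, the average loss is one. Otherwise, a cycle from the empty string spends expected time at least $2^{-n}/p\ge2^n$ in that corridor and at most $3n$ elsewhere. By the renewal reward theorem, the average loss is at least $1-3n2^{-n}$.

This happens for at least $3/8$ of the pairs $(y^*,a^*)$. Averaging over the random bits completes the proof. ∎

### 4.2 Control without Inflows

**Theorem 7.** *There is a family of MDPs with $d=4n$ and $\ln(1/\mu_{\min})=O(n)$, each of which has a comparator with*
$$
V(\theta)=0,\qquad H_\theta\le2n+1,\qquad\lambda_\theta=3/4.
$$
*Suppose a controller knows $\Phi$ but observes only its own states and losses. For some member and initial state, with probability at least $3/4$, its first $2^{n-3}$ losses all equal one.*

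*Proof.* There are $2n$ layers of $M=4^n$ states. In each layer, independently, a uniformly random half of the states is *good*. Draw $a^*\in\{0,1\}^n$ uniformly.

From a state in layer $i<2n$, the next state is uniform on the good half of layer $i+1$ if the current state is good and either $i>n$ or the action is $a_i^*$. Otherwise it is uniform on the other half. From layer $2n$, the next state is uniform on layer 1, as is the initial state. The loss is zero at good states of layers $i>n$, and one elsewhere.

For each layer and action there is one feature, uniform on the corresponding pairs. Consider the policy that plays $a_i^*$ in layer $i\le n$ and action $0$ in later layers. It preserves the uniform distribution on states, so its stationary distribution is a convex combination of the features. Its average loss is $3/4$. The expected sum of $\ell-3/4$ up to the end of the current pass through the layers solves (1) and has span at most $2n$.

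Let $T=2^{n-3}$. Compare with a reference process in which each state is uniform on its layer and all losses are one. In the true process, condition on $a^*$, on the history, and on which visited states are good. The law of the next state treats the unvisited states of the next layer symmetrically, and gives each visited state probability at most $2/M$. It is therefore within total variation distance $2T/M$ of uniform.

Hence, except with probability $2T^2/M=1/32$, the two processes can be coupled to agree until time $T$ or until the controller plays all of $a^*$ in one pass. The reference process is independent of $a^*$, so there the latter event has probability at most $T2^{-n}=1/8$. Thus all of the first $T$ losses equal one with probability at least $27/32$. Some member and initial state attain this average. ∎

### 4.3 Small Masses and the Measure of Violation

**Theorem 8.** *There are two families of MDPs with $d=2n+1$, in which every member has a comparator with $\lambda_\theta=0$ and $H_\theta\le4n+5$.*

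*(i) In the first, for any given integer $R\ge1$, we have $V(\theta)\le2^{-n}$ and $\ln(1/\mu_{\min})=O(nR)$. Here let $T\le(2n+2)R$.*

*(ii) In the second, $\|(P-B)^\top\Phi\theta\|_1\le2^{-n}$ and $\ln(1/\mu_{\min})=O(n)$. Here $T$ is arbitrary.*

*Suppose a controller inspects at most $2^{n-2}$ states during its first $T$ steps, counting those it visits. In either family, for some member and initial state, its first $T$ losses all equal one with probability at least $3/4$.*

*Proof.* The MDP consists of $R$ stages and an absorbing goal. The loss is zero at the goal and one elsewhere. A member is specified by a secret $y^*\in\{0,1\}^n$.

A stage begins at its own copy of the empty string, and each action appends a bit. From a string $y$ of length $n$, the process moves to $(+,y)$ if $y=y^*$ and to $(-,y)$ otherwise. It then deletes the last bit at each step, keeping the sign. The state $(+,\emptyset)$ leads to the goal. The state $(-,\emptyset)$ leads to the next stage, or to the goal after stage $R$. A stage takes $2n+2$ steps. The policy that appends $y_{i+1}^*$ to every unsigned string of length $i<n$ reaches the goal from any state within $4n+4$ steps.

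Let $c_k=2^{-n(R+3-k)}$. In stage $k$, give weight $c_k$ to each unsigned string, and weight $c_k2^{n-i}$ to each signed string of length $i$. Give the goal weight one. Under any policy, inflow is at most weight at every state except the goal. At the goal, the excess inflow is at most $3\cdot2^nc_R\le2^{-n}$.

For each length $i<n$ and action $a$, take the feature proportional to these weights on the unsigned strings of length $i$, paired with $a$. One more feature covers the remaining states, paired with action $0$. The normalized flow of the policy above is a convex combination of these $2n+1$ features. This gives family (i).

For family (ii), take $R=1$ and send $(-,\emptyset)$ back to the start of the stage. The total weight outside the goal is at most $(2n+4)4^{-n}$. The $\ell_1$ violation is at most twice this, which is at most $2^{-n}$ for $n\ge5$.

In both families, start at the beginning of stage 1 and draw $y^*$ uniformly. Compare with the reference MDP in which every string of length $n$ moves to its negative copy. Inspections differ only at the states $y^*$, $(+,y^*)$ and $(-,y^*)$ of each stage. With the controller's random bits fixed, its first $2^{n-2}$ inspections in the reference MDP are affected by at most a quarter of the secrets. For all other secrets the two runs agree. The reference run avoids the goal for $(2n+2)R$ steps in (i), and forever in (ii). ∎

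Take $T=\lfloor2^{n/2}\rfloor$, $R=T$ and $\epsilon$ of order $T^{-1/2}$, and consider controllers that make $\operatorname{poly}(n)$ inspections per step. For large $n$, part (i) rules out a version of (4) whose coefficients are polynomial in $d$ and $H_\theta$ and do not depend on $\mu_{\min}$. Part (ii) rules out a version with the $\ell_1$ violation in place of $V$.

## 5 Conclusions

We showed that the dual ALP can be used for average cost control without uniform mixing. Given local access to inflows, an online controller competes with every nonnegative, nearly stationary combination of features that gives each state positive mass and whose policy has a bounded bias span. No other policy needs to behave well. An offline planner that commits to a stationary policy cannot do this efficiently.

We do not know the optimal powers of $d$ and $H$ in the regret, or whether the error of order $\sqrt V$ obtained by optimizing (4) is necessary. It would also be useful to replace $H_\theta$ and $\mu_{\min}$ by weighted quantities, so as to cover queues with unbounded buffers.

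## References

Y. Abbasi-Yadkori, P. L. Bartlett and A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014. arXiv:1402.6763.

Y. Abbasi-Yadkori, P. L. Bartlett, X. Chen and A. Malek. Large-scale Markov decision problems via the linear programming dual. arXiv:1901.01992, 2019.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

J. Bas-Serrano and G. Neu. Faster saddle-point optimization for solving large-scale Markov decision processes. *L4DC*, 2020. arXiv:1909.10904.

A. Rivera Cardoso, H. Wang and H. Xu. Large scale Markov decision processes with changing rewards. *NeurIPS*, 2019. arXiv:1905.10649.

Y. Chen, L. Li and M. Wang. Scalable bilinear π learning using state and action features. *ICML*, 2018.

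D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

D. P. de Farias and B. Van Roy. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. *Mathematics of Operations Research*, 2006.

P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Annals of Applied Probability*, 1993.

M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

K. Hong, W. Chae, Y. Zhang, D. Lee and A. Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050, 2024.

J. R. Jackson. Jobshop-like queueing systems. *Management Science*, 1963.

N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022. arXiv:1909.05850.

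A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018. arXiv:1810.12429.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

A. S. Manne. Linear programming and sequential decisions. *Management Science*, 1960.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

A. Rantzer. A dual to Lyapunov's stability theorem. *Systems & Control Letters*, 2001.

P. J. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 1985.

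T. Wang, D. Lizotte, M. Bowling and D. Schuurmans. Dual representations for dynamic programming. 2008.

C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo and R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2021.

L. Wu. Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 1999.
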